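\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathsf{i}}

\title{\bf Rudin Extensions on Balls cross Euclidean Spaces or Spheres\\ through a Single Mean Value Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

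\begin{document}
\maketitle

\begin{abstract}
Consider a continuous correlation function on a ball of $\R^d$ cross either $\R^{d'}$ or the sphere $\Sp^{d'}$, which depends only on the distances in the two factors. A theorem of Porcu, Feng, Emery and Peron extends it to a function of the same kind with $\R^d$ in place of the ball, under an integrability condition when the second factor is $\R^{d'}$. Their proof decomposes the function along the second factor and applies Rudin's extension theorem to each component.

We give one short proof for both products, in which the extension is defined by a single formula. It requires no decomposition and no integrability. It does not use Rudin's theorem, which comes out as a special case. The only operator theory involved is the spectral theorem and the Friedrichs extension. The same formula inverts the Turning Bands operator on these products.
\end{abstract}

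\noindent{\em Keywords}: Positive Definite Functions; Rudin's Extension; Spherical Means; Turning Bands.

\section{Introduction}

\subsection{Extension Problems}

A correlation function that is valid on a bounded region need not be the restriction of one that is valid everywhere. For continuous functions, \cite{krein} showed that an extension exists when the region is an interval, and \cite{rudin63} that it can fail to exist for a square. \cite{rudin70} obtained a positive answer for radial functions on balls, by a duality argument resting on a decomposition of radial test functions into convolution squares. \cite{nussbaumA,nussbaumB} recovered this theorem from integral representations in which the positivity of $-\Delta$ is the deciding condition. \cite{friedrich} obtained integral representations and extensions for matrix-valued distributions on a ball cross an abelian group, assuming rotation invariance in the ball.

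\citet[Theorem 3]{porcu} proved the extension theorem for a ball cross $\R^{d'}$ or $\Sp^{d'}$, with isotropy retained in both factors. They treat the two products separately. For $\R^{d'}$ they assume integrability, characterize positive definiteness through a partial Fourier transform, apply Rudin's theorem at every frequency, and invert the transform. The last step needs the extensions to be chosen measurably in the frequency, a point that their arXiv version does not discuss. For $\Sp^{d'}$ they use the Gegenbauer expansions of \cite{bergporcu} and apply Rudin's theorem to every coefficient.

\subsection{Turning Bands Operator}

The Turning Bands operator of \cite{matheron} builds an isotropic correlation in $\R^d$ by averaging a one-dimensional correlation over all directions. \cite{gneiting} combined it with Rudin's theorem to describe the isotropic correlations on balls, and \cite{porcu} carried it over to product spaces. Here the logic runs the other way: we obtain the extension as an average over directions.

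\subsection{Our Contribution}

Let $Z(\bx,y)$ be a random field with the given continuous correlation $\varphi$, where $\bx$ is in the ball and $y$ in $\R^{d'}$ or $\Sp^{d'}$. The operator $-\Delta_{\bx}$ is nonnegative on the Hilbert space spanned by the field. Let $A$ be its Friedrichs extension, $\Omega_d$ the Schoenberg kernel, and $\rho$ the distance in the second factor. We prove that
\[
\widetilde\varphi\big(r,\rho(y,y')\big)=\big\langle \Omega_d(r\sqrt A)\,Z(\bo,y),\,Z(\bo,y')\big\rangle
\]
is the required extension. It is positive definite because its quadratic form is an average of squared norms. It agrees with $\varphi$ because $\Omega_d(r\sqrt A)Z(\bo,y)$ is the mean of the field over the sphere of radius $r$, whenever that sphere lies in the ball. No harmonic analysis is done on the second factor. This removes the Fourier and Gegenbauer characterizations, the distinction between the two cases, the integrability condition and the measurable choice. No extension theorem for positive definite functions is quoted.

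What we offer is the proof, and several of its ingredients have precedents. Letting derivatives act on the Hilbert space of a locally defined kernel is a classical method; see \cite{devinatz} and \cite{jn}. The skew-symmetry argument at the start of Section~\ref{sec:ext} is that of Lemma~5.1 in the latter paper. The idea of reaching Rudin's theorem through the Laplacian belongs to \cite{nussbaumA}, and the double spherical means in our last step appear in \cite{nussbaumB}. We claim no priority for dropping integrability on $\R^{d'}$, since that product falls within the setting of \cite{friedrich}. We have compared our argument only with the abstracts of these last three papers, so further steps may have counterparts there.

Section~\ref{sec:back} fixes notation and states the standard facts we use. Section~\ref{sec:ext} proves the extension theorem, and Section~\ref{sec:tb} draws the consequence for Turning Bands.

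\section{Background and Notation}\label{sec:back}

\subsection{Schoenberg Classes}

Let $d,d'$ be positive integers and $\B_d=\{\bx\in\R^d:\|\bx\|<1/2\}$. Throughout, $(Y,\rho)$ is either $\R^{d'}$ with the Euclidean distance and $I=[0,\infty)$, or $\Sp^{d'}$ with the geodesic distance and $I=[0,\pi]$. Two properties of $Y$ will be used.
\begin{itemize}
\item[(Y1)] If $\rho(y,y')=\rho(z,z')$, some isometry of $Y$ onto itself sends $y$ to $z$ and $y'$ to $z'$.
\item[(Y2)] There is a continuous path $(y_t)_{t\in I}$ in $Y$ with $\rho(y_0,y_t)=t$.
\end{itemize}
We write $\cP(\B_d\times Y)$ for the class of continuous $\varphi:[0,1)\times I\to\R$ with $\varphi(0,0)=1$ such that the kernel $\varphi(\|\bx-\bx'\|,\rho(y,y'))$ is positive definite (in the wide sense) on $\B_d\times Y$. The class $\cP(\R^d\times Y)$ is defined likewise, with $[0,\infty)$ in place of $[0,1)$.

Let $\sigma$ be the uniform probability measure on $\Sp^{d-1}$, where $\Sp^0=\{\pm1\}$. The Schoenberg kernel $\Omega_d$ is the real even function defined by
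\begin{equation}\label{omega}
\Omega_d(\|\bx\|)=\int \e^{\ii\,\bx\cdot\ba}\rd\sigma(\ba),\qquad \bx\in\R^d .
\end{equation}
It satisfies $\Omega_d(0)=1$, $\Omega_d'(0)=0$ and $|\Omega_d|,|\Omega_d'|,|\Omega_d''|\le1$. By \eqref{omega} and Fubini's theorem,
\begin{equation}\label{product}
\iint\Omega_d(s\|\ba-\bb\|)\rd\sigma(\ba)\rd\sigma(\bb)=\Omega_d(s)^2,\qquad s\ge0 .
\end{equation}
For a smooth function $f$ on $\R^d$, put $f_r(\bx)=\int f(\bx-r\ba)\rd\sigma(\ba)$, which is even in $r$. The divergence theorem gives $r^{d-1}\partial_rf_r=\int_0^r s^{d-1}\Delta f_s\rd s$, and hence Darboux's equation \citep{john}
\begin{equation}\label{darboux}
\partial_r^2f_r+\frac{d-1}{r}\,\partial_rf_r=\Delta f_r,\qquad r>0 .
\end{equation}
Taking $f(\bx)=\e^{\ii\lambda x_1}$ shows that $u(r)=\Omega_d(\lambda r)$ solves $u''+\frac{d-1}{r}u'+\lambda^2u=0$.

\subsection{The Friedrichs Extension}

Besides the spectral theorem, we use the following textbook result \citep[Theorem X.23]{reedsimon}. If $A_0$ is a nonnegative symmetric operator on a dense subspace $\cD$ of a Hilbert space, then the form $\langle A_0u,u\rangle$ is closable, and its closure is the form of a unique self-adjoint operator $A\geq0$, which extends $A_0$.

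A unitary operator that maps $\cD$ onto itself and commutes with $A_0$ preserves this form and its closure. It therefore commutes with $A$, and with every bounded Borel function of $A$.

\subsection{The Turning Bands Operator}

For $d\ge2$ and a continuous function $g$ on $[0,1)$, the Turning Bands operator is
\[
\cT g(s)=\int g(s|a_1|)\rd\sigma(\ba)=c_d\,s^{2-d}\int_0^s g(u)(s^2-u^2)^{(d-3)/2}\rd u ,
\]
where $c_d>0$ and the last expression is for $s>0$. Its injectivity is Abel's classical argument.

\begin{lemma}\label{abel}
If $\cT g=0$ on $(0,1)$, then $g=0$.
\end{lemma}

\begin{proof}
Put $\alpha=(d-1)/2$ and $k(\tau)=g(\sqrt\tau)/\sqrt\tau$. The hypothesis reads $\int_0^Sk(\tau)(S-\tau)^{\alpha-1}\rd\tau=0$ for $0<S<1$. Multiply by $(T-S)^{\alpha-1}$ and integrate over $0<S<T$. Fubini's theorem and the Beta integral give $\int_0^Tk(\tau)(T-\tau)^{d-2}\rd\tau=0$ for $0<T<1$. Differentiating $d-1$ times gives $k=0$.
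\end{proof}

\section{The Extension Problem in Product Spaces}\label{sec:ext}

Fix $\varphi\in\cP(\B_d\times Y)$. As for any positive definite kernel \citep{aronszajn}, there are vectors $Z(\bx,y)$, $(\bx,y)\in\B_d\times Y$, spanning a dense subspace of a complex Hilbert space $\cH$, with
\[
\langle Z(\bx,y),Z(\bx',y')\rangle=\varphi\big(\|\bx-\bx'\|,\rho(y,y')\big).
\]
These are unit vectors, and $Z$ is norm continuous because $\varphi$ is continuous. For real $f\in C_c^\infty(\B_d)$, put $Z(f,y)=\int f(\bx)Z(\bx,y)\rd\bx$. Approximate identities show that the linear span $\cD$ of these vectors is dense in $\cH$. Integrating by parts in the inner integral of
\[
\langle Z(f,y),Z(g,y')\rangle=\int_{\|\bh\|<1}\varphi\big(\|\bh\|,\rho(y,y')\big)\Big(\int f(\bx+\bh)g(\bx)\rd\bx\Big)\rd\bh
\]
gives $\langle Z(\partial_jf,y),Z(g,y')\rangle=-\langle Z(f,y),Z(\partial_jg,y')\rangle$. So $D_jZ(f,y)=Z(\partial_jf,y)$ defines a skew-symmetric operator $D_j:\cD\to\cD$. It is well defined because the image of a vanishing linear combination is orthogonal to $\cD$. Hence $A_0=-\sum_jD_j^2$ is symmetric and nonnegative. Let $A$ be its Friedrichs extension, and set
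\[
M_r=\Omega_d(r\sqrt A),\qquad r\ge0 .
\]
The operators $M_r$ are self-adjoint contractions, strongly continuous in $r$, and $M_0$ is the identity. Our first result identifies them with spherical means for as long as the sphere fits in the ball.

\begin{theorem}\label{mean}
For $0\le r<1/2$ and $y\in Y$,
\[
M_rZ(\bo,y)=\int Z(r\ba,y)\rd\sigma(\ba).
\]
\end{theorem}

\begin{proof}
Fix $0<R<1/2$ and a real test function $f$ supported in $\{\|\bx\|<1/2-R\}$. For $0\le r\le R$, the functions $f_r$ are supported in a fixed compact subset of $\B_d$. Put
\[
w(r)=Z(f_r,y)-M_rZ(f,y).
\]
Both terms are $C^2$ in $r$. For the second, this follows by dominated convergence in the spectral integral, since $Z(f,y)$ is in the domain of $A$ and $\Omega_d',\Omega_d''$ are bounded. Also, $w(r)$ is in the domain of $A$, and $Aw(r)=Z(-\Delta f_r,y)-M_rZ(-\Delta f,y)$ is continuous in $r$. Applying \eqref{darboux} to the first term and the differential equation of $\Omega_d$ to the second, we get
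\[
w''+\frac{d-1}{r}\,w'+Aw=0\quad(0<r\le R),\qquad w(0)=w'(0)=0 .
\]
Consider the energy $E=\|w'\|^2+\langle Aw,w\rangle$. By the symmetry of $A$, the increment of $\langle Aw,w\rangle$ from $r$ to $s$ is $\operatorname{Re}\langle Aw(s)+Aw(r),w(s)-w(r)\rangle$. Therefore
\[
E'=2\operatorname{Re}\langle w''+Aw,w'\rangle=-\frac{2(d-1)}{r}\,\|w'\|^2\le0 .
\]
As $E(0)=0$ and $A\ge0$, this forces $w'=0$, so $w=0$. In other words,
\[
M_rZ(f,y)=\int f(\bx)\int Z(\bx+r\ba,y)\rd\sigma(\ba)\rd\bx,\qquad 0\le r\le R .
\]
Let $f$ run through an approximate identity at $\bo$. Since $R<1/2$ is arbitrary, the claim follows.
\end{proof}

The next statement contains both parts of Theorem~3 in \cite{porcu}. Their part (a) is the case $Y=\R^{d'}$, here without the integrability condition, and their part (b) is the case $Y=\Sp^{d'}$.

\begin{theorem}\label{main}
Let $d,d'$ be positive integers, and let $Y$ be $\R^{d'}$ or $\Sp^{d'}$. For every $\varphi\in\cP(\B_d\times Y)$ there is $\widetilde\varphi\in\cP(\R^d\times Y)$ with $\widetilde\varphi=\varphi$ on $[0,1)\times I$. One such function is given by
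\begin{equation}\label{formula}
\widetilde\varphi\big(r,\rho(y,y')\big)=\langle M_rZ(\bo,y),Z(\bo,y')\rangle,\qquad r\ge0,\quad y,y'\in Y .
\end{equation}
\end{theorem}

\begin{proof}
{\em The formula defines a function of the two distances.} An isometry $\gamma$ of $Y$ induces the unitary operator $Z(\bx,y)\mapsto Z(\bx,\gamma y)$. This operator sends $Z(f,y)$ to $Z(f,\gamma y)$, so it maps $\cD$ onto itself and commutes with $A_0$, hence with $M_r$. By (Y1), the right side of \eqref{formula} depends only on $r$ and $\rho(y,y')$. It is real, because exchanging $y$ and $y'$ conjugates it. By (Y2), $\widetilde\varphi(r,t)=\langle M_rZ(\bo,y_0),Z(\bo,y_t)\rangle$, which is jointly continuous and equals $1$ at $(0,0)$.

\smallskip
{\em Positive definiteness.} For finitely many $(\bx_j,z_j)\in\R^d\times Y$ and $c_j\in\mathbb C$, Equation \eqref{omega} and the spectral theorem give
\[
\sum_{j,k}c_j\overline{c_k}\,\widetilde\varphi\big(\|\bx_j-\bx_k\|,\rho(z_j,z_k)\big)
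=\int\Big\|\sum_jc_j\,\e^{\ii(\bx_j\cdot\ba)\sqrt A}\,Z(\bo,z_j)\Big\|^2\rd\sigma(\ba)\ \ge\ 0 .
\]

{\em Agreement with $\varphi$.} Let $t=\rho(y,y')$ and $0\le r<1/2$. By Theorem~\ref{mean}, and then by \eqref{product} and the spectral theorem,
\begin{align*}
\iint\varphi(r\|\ba-\bb\|,t)\rd\sigma(\ba)\rd\sigma(\bb)
&=\langle M_rZ(\bo,y),M_rZ(\bo,y')\rangle\\
&=\langle M_r^2Z(\bo,y),Z(\bo,y')\rangle
=\iint\widetilde\varphi(r\|\ba-\bb\|,t)\rd\sigma(\ba)\rd\sigma(\bb).
\end{align*}
Put $\delta=\varphi(\cdot,t)-\widetilde\varphi(\cdot,t)$ and $s=2r$, so that $s$ ranges over all of $[0,1)$. If $d=1$, the identity says $\delta(0)+\delta(s)=0$ for all such $s$, whence $\delta=0$. If $d\ge2$, the angle $\theta$ between $\ba$ and $\bb$ has density proportional to $\sin^{d-2}\theta$, and $r\|\ba-\bb\|=s\sin(\theta/2)$. Substituting $u=s\sin(\theta/2)$ turns the identity into
\[
\int_0^s u^{d-2}\delta(u)\,(s^2-u^2)^{(d-3)/2}\rd u=0,\qquad 0<s<1 .
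\]
Lemma~\ref{abel}, applied to $u^{d-2}\delta(u)$, and the continuity of $\delta$ give $\delta=0$ on $[0,1)$.
\end{proof}

We add two remarks. First, a one-point space $Y$ with $I=\{0\}$ satisfies (Y1) and (Y2), and the argument then proves the theorem of \cite{rudin70}. Second, the Friedrichs extension was chosen because it inherits the symmetries of $A_0$, which is how isotropy in $y$ survives. The proof does not apply to $\B_d\times\B_{d'}$, since a ball fails (Y1), and it makes no claim about uniqueness of the extension.

\section{Matheron's Turning Bands Operator in Product Spaces}\label{sec:tb}

Let $\cT$ act on the first variable. \citet[Section 4]{porcu} derive the following bijection for $Y=\R^{d'}$ from their extension theorem. Formula \eqref{formula} supplies the inverse for both products.

\begin{corollary}
For $d\ge2$ and $Y=\R^{d'}$ or $\Sp^{d'}$, the operator $\cT$ is a bijection from $\cP(\B_1\times Y)$ onto $\cP(\B_d\times Y)$. The preimage of $\varphi$ is the restriction to $[0,1)\times I$ of
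\[
\varphi_1\big(r,\rho(y,y')\big)=\big\langle\cos(r\sqrt A)\,Z(\bo,y),Z(\bo,y')\big\rangle .
\]
\end{corollary}

\begin{proof}
For $g\in\cP(\B_1\times Y)$, the function $\cT g$ is continuous, equals $1$ at $(0,0)$, and satisfies
\[
\cT g\big(\|\bx-\bx'\|,\rho(y,y')\big)=\int g\big(|\bx\cdot\ba-\bx'\cdot\ba|,\rho(y,y')\big)\rd\sigma(\ba).
\]
Since $\bx\cdot\ba\in\B_1$ for $\bx\in\B_d$, this is an average of positive definite kernels, so $\cT g\in\cP(\B_d\times Y)$. Injectivity is Lemma~\ref{abel}. Given $\varphi\in\cP(\B_d\times Y)$, the first two steps in the proof of Theorem~\ref{main}, with the same $A$ and with $\Omega_1=\cos$ in place of $\Omega_d$, show that $\varphi_1\in\cP(\R\times Y)$. Finally, $\int\cos(sa_1)\rd\sigma(\ba)=\Omega_d(s)$ gives $\cT\varphi_1=\widetilde\varphi=\varphi$ on $[0,1)\times I$.
\end{proof}

\end{document}
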